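# RESPONSE RECOVERY FROM PESSIMISM: A SHORT PROOF OF OFF-POLICY EVALUATION AGAINST ADAPTIVE OPPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An opponent that adapts to the deployed policy makes off-policy evaluation a two-part task: determine the response, and estimate the value against it. Anonymous (2026) proves that one algorithm does both in a finite response-state model, by analyzing the two parts separately. We show that a single analysis suffices. The occupancy error that decides recovery is twice the value error for one indicator reward, so recovery follows from the evaluation bound. That bound is a telescoping sum. Its statistical input is one tail inequality for square roots of sums, which controls both the error of an empirical average and the count behind it. The proof is self-contained and keeps the algorithm, rates, and running time of the original theorem. It also gives explicit constants and removes the sample requirement involving the smallest positive logging probability.

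## 1 INTRODUCTION

Off-policy evaluation asks what a policy would earn, given data collected under other policies. If deploying $\pi$ leads an opponent to play $\mu^\pi$, the quantity to estimate is the *induced-response value*

$$V_{\mathrm{cf}}(\pi):=V^{\pi,\mu^\pi}. \tag{1}$$

Anonymous (2026), henceforth *the source*, studies opponents that react to a finite label computed from the learner's occupancies. Its main result, Theorem 4.3, states that policy-labeled logs recover all these labels exactly and give lower confidence bounds on (1) of width $\widetilde{\mathcal O}(n^{-1/2})$. The proof first propagates kernel errors forward to recover the labels. It then propagates value errors backward to evaluate the policy.

The first propagation can be dropped. Suppose that the opponent switches behavior at stage two when $\Pr(s_2\in T)\ge 1/2$ for some set of states $T$. This probability is itself a value: pay one at stage two on $T$, and nothing elsewhere. An evaluation bound that holds for every reward therefore locates the target relative to the threshold. The same reasoning applies to arbitrary response maps, once the reward is chosen to witness the $\ell_1$ occupancy error. To avoid circularity, we evaluate the fitted model with its labels fixed at their true values, and only afterward check that the algorithm computes those labels.

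Our contributions are:

- We derive pessimism, the value rate, and exact target recovery from one deterministic inequality (Proposition 4.2).
- We obtain every probabilistic estimate from one scalar statement (Proposition 4.1). Its proof does not condition on counts or separate rare cells from frequent ones.
- We prove the full end-to-end theorem under weaker sample requirements (Theorem 4.3).

Appendix A contains the entire proof. It invokes no result of the source, and the one tail bound it needs is derived from Markov's inequality.

## 2 RELATED WORK

**Evaluation against adaptive opponents.** The model, algorithm, and theorem are due to the source, whose Appendix C is the only earlier proof we know. We keep its device of proving concentration for counts formed with the true logging labels, and its standard argument for policy selection. Rollouts with fixed labels appear in its Theorem C.12, under coverage and margin conditions for every candidate label sequence. We use only the true sequence. Constructing a solution from the truth and then verifying the algorithm's equations is also familiar from the primal-dual witness method (Wainwright, 2009).

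**Pessimism and reward-free analysis.** Proposition 4.2 adapts the argument of Jin et al. (2021), who place Bellman residuals between zero and twice the bonus and sum them along a trajectory. Bounds of this kind descend from the simulation lemma (Kearns & Singh, 2002). Controlling value errors for all rewards at once is central to reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021), and the duality between occupancies and bounded rewards is classical. Our observation is that these tools make a separate recovery analysis unnecessary.

**Concentration with random counts.** The square-root tail bound goes back to Okamoto (1959) for binomial variables. Proposition 4.1 is a single-cell relative of the comparison between conditional and joint Hellinger distances (Foster & Rakhlin, 2023, Lemma A.5). The union bound over subsets is that of Weissman et al. (2003). Minimum-mass conditions have been avoided before in offline reinforcement learning, for example by the case distinction in Xie et al. (2021, Lemma A.1).

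## 3 PROBLEM AND RESPONSE STRUCTURE

**Game and data.** The game has horizon $H$, a known initial law $\rho$, and finite state, learner-action, and opponent-action sets $\mathcal S,\mathcal A,\mathcal B$ of sizes $S,A,B$. Write $x=(s,a,b)$. At stage $h$, the players independently draw $a_h\sim\pi_h(\cdot\mid s_h)$ and $b_h\sim\mu_h(\cdot\mid s_h)$. Given $x_h$, the reward $R_h\in[0,1]$ has mean $r_h(x_h)$, and $s_{h+1}\sim P_h(\cdot\mid x_h)$. The expected total reward is $V^{\pi,\mu}$.

The data are $n$ independent episodes. Episode $i$ records a policy $\pi^{(i)}\sim\nu_{\log}$ and a trajectory of $(\pi^{(i)},\mu^{\pi^{(i)}})$. The law $\nu_{\log}$ is supported on a set $\Pi_{\log}$ of $M$ policies, each with mass at least $\nu_{\min}>0$. The targets form a finite class $\Pi$. Under $(\pi,\mu^\pi)$, let $p_h^\pi$ be the law of $s_h$ and $d_h^{\pi,\mu^\pi}$ the law of $x_h$. For state distributions $p_1,\dots,p_h$, write $p_{1:h}\otimes\pi$ for the occupancy prefix $(p_j(s)\pi_j(a\mid s))_{j\le h}$.

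**Definition 3.1** (Finite response-state model; Anonymous, 2026)**.** *For a known finite set $\mathcal Z$, known maps $\phi_h$ into $\mathcal Z$, and an unknown kernel $g$, every policy $\pi$ induces*

$$z_h^\pi=\phi_h(p^\pi_{1:h}\otimes\pi),\qquad \mu_h^\pi(\cdot\mid s)=g(\cdot\mid s,z_h^\pi).$$

The labels $z_h^\pi$ are not observed. By definition, $(p^\pi,z^\pi)$ solves the forward recursion

$$p_1=\rho,\qquad z_h=\phi_h(p_{1:h}\otimes\pi),\qquad p_{h+1}=\sum_{s,a,b}p_h(s)\pi_h(a\mid s)g(b\mid s,z_h)P_h(\cdot\mid s,a,b). \tag{2}$$

Each term of $p_1,z_1,p_2,z_2,\dots$ is a function of its predecessors. Thus (2) has exactly one solution, whichever stochastic kernels are substituted for $P$ and $g$.

**Coverage.** In a logged episode, let $d_h^{\log}(x)=\Pr(x_h=x)$ and $d_h^{\log}(s,z)=\Pr(s_h=s,\ z_h^{\pi^{(i)}}=z)$. The coefficients $C_{\mathrm{cf}}$ and $C_{\mathrm{sr}}$ are the least constants such that, for all $\pi\in\Pi$ and all $h,x,s$,

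$$d_h^{\pi,\mu^\pi}(x)\le C_{\mathrm{cf}}\,d_h^{\log}(x),\qquad p_h^\pi(s)\le C_{\mathrm{sr}}\,d_h^{\log}(s,z_h^\pi). \tag{3}$$

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $[y]_0^m$ for $y$ clipped to $[0,m]$. A positive number divided by zero is $\infty$. Total variation is

$$\mathrm{TV}(p,p')=\max_T|p(T)-p'(T)|=\tfrac12\|p-p'\|_1 .$$

The maximum is attained at $T=\{p>p'\}$. The means under $p$ and $p'$ of a $[0,m]$-valued function differ by at most $m\,\mathrm{TV}(p,p')$.

## 4 END-TO-END OFFLINE EVALUATION

**Local margins.** Let $\gamma(\pi)$ be the infimum of $\sum_{j\le h}\|p_j-p_j^\pi\|_1$ over all $h$ and all state distributions $p_{1:h}$ with $\phi_h(p_{1:h}\otimes\pi)\ne z_h^\pi$, where $\inf\emptyset=\infty$. Then

$$\sum_{h=1}^H\|p_h-p_h^\pi\|_1<\gamma(\pi)\quad\Longrightarrow\quad \phi_h(p_{1:h}\otimes\pi)=z_h^\pi\ \text{ for all }h. \tag{4}$$

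Let $\gamma_{\log}$ and $\gamma_{\mathrm{tar}}$ be the minima of $\gamma$ over $\Pi_{\log}$ and $\Pi$. These are the source's margins, because multiplication by $\pi$ preserves $\ell_1$ distance.

**Estimators.** Fix $\pi$. A *model* $\mathfrak m=(\mu,P,r)$ is any opponent policy, transition kernel, and $[0,1]$-valued mean reward. Its value is $J(\mathfrak m)=\mathbb E_{\mathfrak m}\sum_h r_h(x_h)$, where the trajectory starts from $\rho$ and the learner plays $\pi$. Given a model $\widehat{\mathfrak m}=(\widehat\mu,\widehat P,\widehat r)$ and nonnegative bonuses $\Gamma,\Lambda$, set $\widehat V_{H+1}=0$ and

$$\overline Q_h(x)=\Big[\widehat r_h(x)+(\widehat P_h\widehat V_{h+1})(x)-\Gamma_h(x)\Big]_0^{H-h+1}, \tag{5}$$

$$\widehat V_h(s)=\Big[\sum_{a,b}\pi_h(a\mid s)\widehat\mu_h(b\mid s)\overline Q_h(s,a,b)-\Lambda_h(s)\Big]_0^{H-h+1}. \tag{6}$$

The *pessimistic value* is $J^-(\widehat{\mathfrak m})=\mathbb E_{s\sim\rho}\widehat V_1(s)$.

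**Algorithm 1** (Anonymous, 2026), with parameters $c$ and $\iota$.

1. For each $\pi_0\in\Pi_{\log}$, compute the empirical state distributions $\widetilde p_h^{\pi_0}$ of its episodes. Give these episodes the stage-$h$ label $\phi_h(\widetilde p^{\pi_0}_{1:h}\otimes\pi_0)$.
2. Form the counts $N_h(x)$ and $N_h(s,z)$ and the empirical averages $\widehat r_h(x)$, $\widehat P_h(\cdot\mid x)$, and $\widehat g_h(\cdot\mid s,z)$. In both steps, an empty sample gives a fixed distribution or zero reward.
3. For each $\pi\in\Pi$, obtain $\widehat z^\pi$ by running (2) with $(\widehat P_h,\widehat g_h)$.
4. With $z=\widehat z^\pi$, compute $\widehat V^-(\pi)=J^-(\widehat\mu,\widehat P,\widehat r)$ using
$$\widehat\mu_h(\cdot\mid s)=\widehat g_h(\cdot\mid s,z_h),\quad \Gamma_h(x)=cH\sqrt{\frac{S\iota}{N_h(x)\vee1}},\quad \Lambda_h(s)=cH\sqrt{\frac{B\iota}{N_h(s,z_h)\vee1}}. \tag{7}$$
5. Return these values and $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat V^-(\pi)$.

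Every estimate in steps 1 and 2 averages over the episodes in which some event occurs. The first proposition treats all such averages.

**Proposition 4.1** (Conditional averages)**.** *Let $(I_i,Y_i)_{i\le n}$ be i.i.d. in $\{0,1\}\times[0,1]$, with $q=\mathbb EI_1$ and $N=\sum_iI_i$. Let $\theta,\widehat\theta\in[0,1]$ satisfy $q\theta=\mathbb E[I_1Y_1]$ and $N\widehat\theta=\sum_iI_iY_i$. For every $L>0$, with probability at least $1-4e^{-L/2}$,*

$$|\widehat\theta-\theta|\ \le\ 1\wedge\sqrt{\frac LN}\ \le\ 2\sqrt{\frac L{nq}}. \tag{8}$$

The first inequality makes the bonuses valid, and the second makes them small under coverage. The remaining ingredient is deterministic.

**Proposition 4.2** (Pessimistic value bound)**.** *Call $\mathfrak m$ admissible for $\widehat{\mathfrak m}$ if, at every stage and in every row,*

$$|\widehat r_h-r_h|\le\frac{\Gamma_h}H,\qquad \mathrm{TV}(\widehat P_h,P_h)\le\frac{\Gamma_h}H,\qquad \mathrm{TV}(\widehat\mu_h,\mu_h)\le\frac{\Lambda_h}H .$$

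*Every such model satisfies*

$$0\le J(\mathfrak m)-J^-(\widehat{\mathfrak m})\le 2\sum_{h=1}^H\mathbb E_{\mathfrak m}\big[(H\wedge\Gamma_h(x_h))+(H\wedge\Lambda_h(s_h))\big]. \tag{9}$$

Two features of this statement give response recovery. The right side of (9) does not involve the reward, and every model is admissible for itself.

**Theorem 4.3** (End-to-end recovery and evaluation)**.** *Assume Definition 3.1, finite $C_{\mathrm{cf}},C_{\mathrm{sr}}$, and positive margins. Let $\delta\in(0,1)$, $c\ge4$, and $\iota\ge\log(2SABH|\mathcal Z|M/\delta)$. Put*

$$\epsilon_n:=4cH^2\left(\sqrt{\frac{C_{\mathrm{cf}}S^2AB\iota}{n}}+\sqrt{\frac{C_{\mathrm{sr}}SB\iota}{n}}\right),$$

*and suppose that*

$$n>\frac{256H^2(S+\iota)}{\nu_{\min}\gamma_{\log}^2},\qquad 2\epsilon_n<\gamma_{\mathrm{tar}}. \tag{10}$$

*With probability at least $1-\delta$, Algorithm 1 finds every logging and target label exactly, and*

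$$0\le V_{\mathrm{cf}}(\pi)-\widehat V^-(\pi)\le\epsilon_n\quad\text{for all }\pi\in\Pi,\qquad \max_{\pi\in\Pi}V_{\mathrm{cf}}(\pi)-V_{\mathrm{cf}}(\widehat\pi)\le\epsilon_n .$$

*Apart from evaluating the maps $\phi_h$, it runs in time $O(nH+|\Pi|HS^2AB)$.*

**Comparison of sample requirements.** The source takes $\iota=\log(SABH|\mathcal Z||\Pi|Mn/\delta)$, which is an allowed choice for $n\ge2$.[^1] It assumes the second condition in (10), up to a universal constant, together with

$$n\gtrsim\frac{H^2(SA+\iota)}{\nu_{\min}\gamma_{\log}^2}+\frac{\iota}{\nu_{\min}}+\frac\iota\kappa ,$$

where $\kappa$ is the least positive value among the $d_h^{\log}(x)$ and $d_h^{\log}(s,z)$. The first term alone implies our first condition, so Theorem 4.3 contains the source's theorem.

The omitted term $\iota/\kappa$ can be exponentially large. Take $A=B=|\mathcal Z|=1$ and two states, and let the initial state move to the other, absorbing state with probability $1/2$ at each stage. Then $\kappa=2^{1-H}$, although $C_{\mathrm{cf}}=C_{\mathrm{sr}}=1$ and (10) holds for every $n$.

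[^1]: For $n=1$, the source's requirement $n\gtrsim\iota/\nu_{\min}$, with constant at least two, forces $\iota\le1/2$. Then $H$ and all cardinalities equal one, and only pessimism needs checking. Markov's inequality gives it: $\Pr(R_1>r_1+c\sqrt\iota)\le(1+c\sqrt\iota)^{-1}\le e^{-\iota}=\delta$.

**Proof sketch.** Appendix A.3 carries out three steps.

1. Proposition 4.1 and a union bound control all empirical rows. The logging labels are then correct by (4).
2. With the target's labels fixed at their true values, Proposition 4.2 and coverage bound the value gap by $\epsilon_n$.
3. The same bound for an indicator reward shows that the occupancy error is at most $2\epsilon_n$. By (4), the true labels solve the algorithm's recursion.

## 5 DISCUSSION

Table 1 records what the two propositions replace. The main saving is the recovery layer: the source's target-weighted errors $e_P,e_g,e_r$ and its occupancy perturbation recursion are not needed. The reduction also explains why the source's target-margin condition and its value rate have the same form. They bound the value gap for two different rewards.

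| Task | Argument in the source | Argument here |
|---|---|---|
| Logging labels | Chernoff bound for policy counts, then conditional multinomial concentration (Lemma C.1) | Proposition 4.1 |
| Rows and counts | Conditional concentration, Bernstein bound under $n\gtrsim\iota/\kappa$, three target-weighted errors (Lemma C.2) | Proposition 4.1 |
| Value | Backward induction for the sign, unrolling for the size, a second round of coverage estimates (Lemma C.4) | Proposition 4.2 and the only use of coverage |
| Target labels | Three-term kernel decomposition, contraction, and an induction alternating errors with labels (Lemma C.3) | The value bound with an indicator reward |

Table 1. The two proofs of the end-to-end theorem.

The high-probability event does not refer to $\Pi$. Recovery and evaluation therefore hold for infinite target classes too, provided the coverage and margin bounds are uniform. We do not improve the rate in $H,S,A,B$, and the guarantee still requires correctly specified response maps.

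## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## A PROOF OF THE END-TO-END GUARANTEE

### A.1 Conditional averages

*Proof of Proposition 4.1.* Let $X$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EX=m>0$. Convexity gives $\mathbb Ee^{\lambda X}\le\exp\{m(e^\lambda-1)\}$ for all real $\lambda$. For $y>0$, choose $e^\lambda=\sqrt{y/m}$ and use $-\lambda\le e^{-\lambda}-1$:

$$\mathbb Ee^{\lambda(X-y)}\le\exp\{m(e^\lambda-1)+y(e^{-\lambda}-1)\}=e^{-(\sqrt y-\sqrt m)^2}.$$

Since $\lambda$ has the sign of $y-m$, Markov's inequality at $\sqrt y=\sqrt m\pm t$ yields

$$\Pr\big(|\sqrt X-\sqrt m|>t\big)\le2e^{-t^2}\qquad(t>0). \tag{11}$$

The lower tail is empty when $t\ge\sqrt m$, and (11) is trivial when $m=0$.

Write $\theta=\sin^2\alpha$ and $\widehat\theta=\sin^2\widehat\alpha$ with angles in $[0,\pi/2]$. Apply (11) with $t^2=L/2$ to $\sum_iI_iY_i$ and to $\sum_iI_i(1-Y_i)$. With probability at least $1-4e^{-L/2}$, the planar points

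$$\widehat v=\sqrt N\,(\sin\widehat\alpha,\cos\widehat\alpha),\qquad v=\sqrt{nq}\,(\sin\alpha,\cos\alpha)$$

are within distance $\sqrt L$.

Their angles give the first inequality in (8). The line spanned by $(\sin\alpha,\cos\alpha)$ contains $v$ and lies at distance $\sqrt N|\sin(\widehat\alpha-\alpha)|$ from $\widehat v$. Hence

$$\sqrt N\,|\widehat\theta-\theta|=\sqrt N\,|\sin(\widehat\alpha-\alpha)\sin(\widehat\alpha+\alpha)|\le\sqrt L,$$

and $|\widehat\theta-\theta|\le1$ always holds.

Their lengths give the second. We have $\sqrt{nq}\le\sqrt N+\sqrt L$, so $w=1\wedge\sqrt{L/N}$ satisfies $w\sqrt{nq}\le w\sqrt N+w\sqrt L\le2\sqrt L$. ∎

### A.2 The pessimistic value bound

*Proof of Proposition 4.2.* Each of (5) and (6) has the form $[\widehat y-\beta]_0^{H-h+1}$, where $\beta$ is the bonus. Let $y\in[0,H-h+1]$ be the expression $\widehat y$ with the rows of $\mathfrak m$ in place of those of $\widehat{\mathfrak m}$. For the two backups, respectively,

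$$y=r_h(x)+(P_h\widehat V_{h+1})(x),\qquad y=\sum_{a,b}\pi_h(a\mid s)\mu_h(b\mid s)\overline Q_h(s,a,b).$$

Since $\widehat V_{h+1}\in[0,H-h]$ and $\overline Q_h\in[0,H-h+1]$, admissibility gives $|\widehat y-y|\le(H-h+1)\beta/H\le\beta$ in both cases. Thus $\widehat y-\beta\in[y-2\beta,y]$. Clipping moves this number toward $y$ without passing it, so the *loss* $y-[\widehat y-\beta]_0^{H-h+1}$ lies in $[0,2(H\wedge\beta)]$.

Along a trajectory of $\mathfrak m$, the two losses at stage $h$ have expectations

$$\mathbb E_{\mathfrak m}\big[r_h(x_h)+\widehat V_{h+1}(s_{h+1})-\overline Q_h(x_h)\big]\qquad\text{and}\qquad\mathbb E_{\mathfrak m}\big[\overline Q_h(x_h)-\widehat V_h(s_h)\big].$$

Their sum over $h$ telescopes to $J(\mathfrak m)-J^-(\widehat{\mathfrak m})$, which proves both sides of (9). ∎

### A.3 Evaluation, then recovery

*Proof of Theorem 4.3.*

**Step 1: one event, and the logging labels.** For now, form $N_h(s,z)$ and $\widehat g_h$ with the true labels $z_h^{\pi^{(i)}}$. These are deterministic functions of $\pi^{(i)}$, so the labeled episodes are i.i.d. Apply Proposition 4.1 at every stage to each row below, with $T$ ranging over the nonempty subsets of the relevant $k$-element set.

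| Row | Event indicated by $I$ | Variables $Y$ | Means $\theta$ | $k$ | $L$ |
|---|---|---|---|---|---|
| $\pi_0$ | $\pi^{(i)}=\pi_0$ | $\mathbf 1\{s_h\in T\}$ | $p_h^{\pi_0}(T)$ | $S$ | $16(S+\iota)$ |
| $x$ | $x_h=x$ | $\mathbf 1\{s_{h+1}\in T\}$ and $R_h$ | $P_h(T\mid x)$ and $r_h(x)$ | $S$ | $16S\iota$ |
| $(s,z)$ | $s_h=s,\ z_h^{\pi^{(i)}}=z$ | $\mathbf 1\{b_h\in T\}$ | $g(T\mid s,z)$ | $B$ | $16B\iota$ |

Each row uses at most $2^k$ variables. Since $\iota\ge\log2$, we have $L/2\ge k\log2+5\iota$, so a row fails with probability at most $4e^{-5\iota}\le e^{-\iota}/4$. Over all stages there are at most $3SABH|\mathcal Z|M$ rows. Hence all these instances of (8) hold with probability at least $1-\delta$. Fix a dataset for which they do. The rest of the proof is deterministic.

The rows of the first kind and (10) give, for every logging policy,

$$\sum_h\|\widetilde p_h^{\pi_0}-p_h^{\pi_0}\|_1\le16H\sqrt{\frac{S+\iota}{n\nu_{\min}}}<\gamma_{\log}.$$

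By (4), all logging labels are correct. The algorithm's $N_h(s,z)$ and $\widehat g_h$ are therefore the ones just analyzed.

**Step 2: evaluation at the true labels.** Fix $\pi\in\Pi$, and define $\widehat\mu,\Gamma,\Lambda$ by (7) with $z=z^\pi$. Put $\mathfrak m=(\mu^\pi,P,r)$ and $\widehat{\mathfrak m}=(\widehat\mu,\widehat P,\widehat r)$. Let $w_h(x)$ and $u_h(s)$ be the middle term of (8) for the rows $x$ and $(s,z_h^\pi)$. Because $c\ge4$ and $\iota\ge\log 2$,

$$Hw_h\le H\wedge\Gamma_h\le\tfrac c4Hw_h,\qquad Hu_h\le H\wedge\Lambda_h\le\tfrac c4Hu_h .$$

This includes zero counts, where the middle term of (8) is one and the bonus exceeds $H$. The first inequality in (8) now shows that $\mathfrak m$ is admissible for $\widehat{\mathfrak m}$. The second, with coverage (3), gives

$$\mathbb E_{\mathfrak m}w_h(x_h)^2\le\sum_x\frac{64S\iota\,d_h^{\pi,\mu^\pi}(x)}{n\,d_h^{\log}(x)}\le\frac{64C_{\mathrm{cf}}S^2AB\iota}{n},$$

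$$\mathbb E_{\mathfrak m}u_h(s_h)^2\le\sum_s\frac{64B\iota\,p_h^\pi(s)}{n\,d_h^{\log}(s,z_h^\pi)}\le\frac{64C_{\mathrm{sr}}SB\iota}{n},$$

where the sums run over cells of positive target mass. By Jensen's inequality, the right side of (9) is at most $\frac c2H\sum_h\mathbb E_{\mathfrak m}[w_h(x_h)+u_h(s_h)]\le\epsilon_n$. Therefore

$$0\le V_{\mathrm{cf}}(\pi)-J^-(\widehat{\mathfrak m})\le\epsilon_n. \tag{12}$$

**Step 3: recovery by a change of reward.** Let $\bar p_h$ be the law of $s_h$ in $\widehat{\mathfrak m}$. Replace the reward in both models by

$$f_h(s,a,b)=\mathbf 1\{p_h^\pi(s)>\bar p_h(s)\},$$

and call the results $\mathfrak m_f$ and $\widehat{\mathfrak m}_f$. The dependence of $f$ on the data is harmless, since Proposition 4.2 is deterministic. With the same bonuses, both models are admissible for $\widehat{\mathfrak m}_f$. Use the lower bound in (9) for $\widehat{\mathfrak m}_f$, and then the upper bound for $\mathfrak m_f$, whose right side is the one bounded in Step 2:

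$$\frac12\sum_h\|p_h^\pi-\bar p_h\|_1=J(\mathfrak m_f)-J(\widehat{\mathfrak m}_f)\le J(\mathfrak m_f)-J^-(\widehat{\mathfrak m}_f)\le\epsilon_n .$$

Since $2\epsilon_n<\gamma_{\mathrm{tar}}$, (4) gives $\phi_h(\bar p_{1:h}\otimes\pi)=z_h^\pi$ for all $h$. By construction, $\bar p$ starts at $\rho$ and evolves under $\widehat P_h$ and $\widehat g_h(\cdot\mid s,z_h^\pi)$. Thus $(\bar p,z^\pi)$ solves (2) for the fitted kernels. That recursion has only one solution, so $\widehat z^\pi=z^\pi$. Consequently $\widehat V^-(\pi)=J^-(\widehat{\mathfrak m})$, and (12) is the asserted evaluation bound.

**Selection and running time.** For every $\pi\in\Pi$,

$$V_{\mathrm{cf}}(\pi)-\epsilon_n\le\widehat V^-(\pi)\le\widehat V^-(\widehat\pi)\le V_{\mathrm{cf}}(\widehat\pi).$$

Two scans of the data produce all counts in time $O(nH)$. Apart from the calls to $\phi_h$, each stage of (2), (5), and (6) takes $O(S^2AB)$ operations per target, including normalization of the rows it uses. ∎
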